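# SMC WITH ADAPTIVE RESAMPLING: LONG HORIZON ASYMPTOTICS FOR MIXING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For sequential Monte Carlo (SMC) with multinomial resampling triggered by the effective sample size, a central limit theorem (CLT) is known when the horizon $n$ is fixed and the sample size $N$ grows. Here $n$ and $N$ grow together. The model is uniformly mixing and nondegenerate, its environment is stationary and ergodic, its weights satisfy a second moment condition, and the threshold avoids a countable set. If the long run variance of the ideal resampling schedule does not depend on its starting time, the logarithm of the normalizing constant satisfies a CLT for $n=O(N)$, with the fixed horizon variance formula. If ideal schedules merge, the CLT for the normalized distribution holds at all horizons. For bootstrap filters with a renewal condition, the centered log-likelihood satisfies a CLT with no relation between $n$ and $N$. Without the condition on the long run variance, an example shows that the variance formula can fail as soon as $n\gg\sqrt N$, on a whole interval of thresholds.

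## 1. INTRODUCTION

On a standard Borel space $E$, let
$$\gamma_0(dx)=W_*(x)\,p_0(dx),\qquad R_k(x,dx')=W_k(x,x')\,P_k(x,dx'),$$
where $p_0$ is a probability distribution, $P_k$ is a Markov kernel, and each weight function is bounded and nonnegative. Put $R_k^\square=W_k^2P_k$ and $R_{s+1:t}=R_{s+1}\cdots R_t$, and define $R^\square_{s+1:t}$ likewise. The quantities to be estimated are
$$\gamma_n=\gamma_0R_{1:n},\qquad Z_n=\langle\gamma_n,1\rangle,\qquad \mu_n=\gamma_n/Z_n .$$
The adaptive algorithm produces estimates $Z_n^N$ and $\mu_n^N=\sum_iw_n^i\delta_{\xi_n^i}$. It resamples at time $k$ if $N\sum_i|w_k^i|^2\ge c$, that is, if the effective sample size is at most $N/c$. The threshold $c\ge1$ is fixed.

The CLT of Arnaud and Le Gland [1, Theorem 4.1] concerns fixed $n$. It gives $\sqrt N(Z_n^N/Z_n-1)$ and $\sqrt N\langle\mu_n^N-\mu_n,\phi\rangle$ the asymptotic variances
$$V_n=\sum_{t\in\mathbb T^+}\Big[\frac{\langle m_t,|R_{t+1:n}1|^2\rangle}{\langle\mu_t,R_{t+1:n}1\rangle^2}-1\Big],\qquad v_n(\phi)=\sum_{t\in\mathbb T^+}\frac{\langle m_t,|R_{t+1:n}(\phi-\langle\mu_n,\phi\rangle)|^2\rangle}{\langle\mu_t,R_{t+1:n}1\rangle^2}.\tag{1}$$
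Here $\mathbb T^+$ consists of $n$ and the limiting resampling times before $n$. The measure $m_t$, written $c_t\mu_t^{(2)}$ in [1], is defined in Section 3.

Related work follows two lines.

- At a fixed horizon, CLTs with adaptive resampling are also found in [2, 3, 4]. Del Moral, Doucet and Jasra [3] show that, for almost all thresholds, the algorithm uses the limiting resampling times except with exponentially small probability.
- At a growing horizon, Whiteley, Lee and Heine [5] derive error bounds from control of the effective sample size. Bérard, Del Moral and Doucet [6] prove a lognormal limit when $n/N\to\alpha\in(0,\infty)$, for selection at every step and weights with uniformly bounded ratios.

The reduction to deterministic resampling times does not extend to long horizons. With random data, the criterion can come within $N^{-1/2}$ of the threshold about once every $\sqrt N$ steps. The decision is then random, and it may displace all later resampling times.

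The approach taken here compares the actual schedule, on windows of fixed length, with ideal schedules started at arbitrary times. Under assumptions (A1)–(A4) below, it gives three results.

- Theorem 4.1 extends both parts of the CLT of [1] to $n\to\infty$. The normalizing constant requires $n=O(N)$ and a constant long run variance. The normalized distribution requires merging of ideal schedules, and its CLT holds in probability with respect to the environment.
- Theorem 4.2 removes the restriction $n=O(N)$ for bootstrap filters with a renewal condition, after centering at the mean. This appears to be new even for $c=1$, where resampling occurs at every step. Example 4.4 verifies the assumptions, for every threshold, for a class of mixing signals observed in Gaussian noise.
- Example 4.5 shows that (A1)–(A4) alone do not suffice: there, $V_n$ is the correct variance for $n\ll\sqrt N$ and an incorrect one for $\sqrt N\ll n=O(N)$.

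The martingale expansion of the logarithm follows [6], and the use of the effective sample size to bound sampling errors follows [5]. The coupling in Theorem 4.2 adapts the Hellinger argument of Karjalainen, Lee, Singh and Vihola [7]. The mixing assumption, which is not needed at a fixed horizon, excludes the linear Gaussian model mentioned in [1].

## 2. STATIONARY ADAPTIVE MODEL

Let $\theta$ be an invertible, measure preserving, ergodic transformation of $(\Omega,\mathbf P)$, and let $(P_k,W_k)=(P,W)(\theta^k\omega)$ for $k\in\mathbb Z$. Sequences of this form are called *stationary*. The pair $(p_0,W_*)$ may depend on $\omega$, and is scaled so that $Z_0=1$. All these objects, and the suprema below, are assumed measurable.

The symbols $\mathbf P,\mathbf E$ refer to the environment $\omega$, and $\mathbb P,\mathbb E$ refer to sampling with $\omega$ fixed. The norm $\|\cdot\|$ is the supremum norm, and $C$ denotes nonrandom constants.

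**(A1)** There is a constant $\kappa>1$ such that $R_k1>0$ and $R_k(x,\cdot)\le\kappa R_k(x',\cdot)$ for all $k,x,x'$.

Let $\Phi_{s,t}(\nu)$ be $\nu R_{s+1:t}$ normalized, and let $\rho=1-\kappa^{-2}$. Under (A1), the range of $\Phi_{s,t}$ has total variation diameter at most $\rho^{t-s}$ [8, Section 4.3]. Hence $\pi_t=\lim_{s\to-\infty}\Phi_{s,t}(\nu)$ exists, does not depend on $\nu$, and is stationary.

Multiplying $W_k$ by a constant changes neither the particles nor $Z_n^N/Z_n$. *From now on, the weights are scaled so that $\pi_{k-1}R_k=\pi_k$.* Then
$$\kappa^{-1}\le R_{s+1:t}1\le\kappa,\qquad \|R_{s+1:t}(\phi-\langle\pi_t,\phi\rangle)\|\le C\rho^{t-s}\|\phi\|.\tag{2}$$
Taking $\phi=R_{t+1}1$ shows that $h_s=\lim_tR_{s+1:t}1$ exists, with
$$\|R_{s+1:t}1-h_s\|\le C\rho^{t-s},\quad R_{s+1}h_{s+1}=h_s,\quad\langle\pi_s,h_s\rangle=1,\quad \kappa^{-1}\le h_s\le\kappa .$$
Put $K_k=\|W_k\|$, $b_k=\|R_k^\square1\|$ and $B_t=\sum_{k\le t}\rho^{t-k}\sqrt{b_k}$. The finite sequence $K_k$ need not be bounded.

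**(A2)** $\mathbf E\,b_0<\infty$.

It follows that $\mathbf EB_0^2<\infty$, so $b_n=o(n)$ and $B_n=o(\sqrt n)$ almost surely. The next assumption excludes the zero variance proposal.

**(A3)** With positive probability, $W_1(x,x')h_1(x')\ne h_0(x)$ on a set of positive $\pi_0(dx)P_1(x,dx')$ measure.

Consider a chain with $X_s\sim\pi_s$ and transitions $P_k$, and define
$$\Lambda_{s,t}=\prod_{s<k\le t}W_k(X_{k-1},X_k),\qquad c_{s,t}=\mathbb E\Lambda_{s,t}^2,\qquad e_{s,t}=\mathbb E\Lambda_{s,t}^{3/2}.$$

**(A4)** $\mathbf P(c_{0,t}=c)=0$ for every $t\ge1$.

This excludes at most countably many thresholds.

The ideal resampling time following $s$ is $\tau(s)=\min\{t>s:c_{s,t}\ge c\}$. The ideal schedule $s,\tau(s),\tau(\tau(s)),\dots$ is called the *orbit* of $s$. For $k>s$, let $\ell_s(k)$ be its last point strictly before $k$. Orbits are said to *merge* if, almost surely, any two have a common point.

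If the last resampling took place at $s$, the variance created at step $k$ is
$$Q_{s,k}(f)=\begin{cases}\langle\pi_sR^\square_{s+1:k-1},\,R_k^\square f^2-(R_kf)^2\rangle,&s<k-1,\\ \langle\pi_{k-1},R_k^\square f^2\rangle-\langle\pi_k,f\rangle^2,&s=k-1.\end{cases}$$
For $s<k\le\tau(s)$, one has $0\le Q_{s,k}(f)\le c\,b_k\|f\|^2$. Assumptions (A1)–(A4) are in force in all the statements that follow.

**Proposition 2.1.** *Almost surely:*

1. *$e_{s,t}\to\infty$ as $t\to\infty$, and as $s\to-\infty$. Each $\tau(s)$ is finite, and so is each set $\mathcal S_k=\{s<k:\tau(s)\ge k\}$.*
2. *The long run variance*
$$\sigma^2(\omega)=\lim_{n\to\infty}\frac1n\sum_{k=1}^nQ_{\ell_0(k),k}(h_k)$$
*exists, and $0<\sigma^2\le c\kappa^2\mathbf Eb_0$.*
3. *If orbits merge, then $\sigma^2$ is constant, and $\ell_s(k)$ takes a single value $\ell(k)$ for all sufficiently negative $s$.*

*Proof.* 1. For $p\in\{3/2,2\}$, put
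$$q_k^{(p)}(x)=\int|W_k(x,x')h_k(x')|^pP_k(x,dx')-h_{k-1}(x)^p,\qquad a_k^{(p)}=\langle\pi_{k-1},|q_k^{(p)}|^{1/p}\rangle^p .$$
By strict convexity and (A3), $q_k^{(p)}\ge0$ and $\mathbf Ea_0^{(p)}>0$. Jensen's inequality gives
$$\mathbb E|\Lambda_{s,k}h_k(X_k)|^p-\mathbb E|\Lambda_{s,k-1}h_{k-1}(X_{k-1})|^p=\mathbb E[\Lambda_{s,k-1}^p\,q_k^{(p)}(X_{k-1})]\ge a_k^{(p)}.\tag{3}$$
Thus $\kappa^{3/2}e_{s,t}\ge\sum_{s<k\le t}a_k^{(3/2)}$, which diverges in both directions by the ergodic theorem. The Cauchy–Schwarz inequality gives $c_{s,t}\ge e_{s,t}^2$, and the other two claims follow.

2. The pair $(\theta^k\omega,k-\ell_0(k))$ evolves under the map
$$\Theta(\omega,a)=\begin{cases}(\theta\omega,1),&c_{-a,0}(\omega)\ge c,\\(\theta\omega,a+1),&\text{otherwise.}\end{cases}$$
Its law has first marginal $\mathbf P$ and is carried by $\{-a\in\mathcal S_0(\omega)\}$. It has density at most $1$ with respect to the product of $\mathbf P$ and counting measure.

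The Cesàro means of these densities therefore have a subsequence that converges weakly in $L^2(\mathbf P)$ for each $a$. Since $\mathcal S_0$ is finite, this convergence holds against every bounded measurable function of $(\omega,a)$. The limit is a $\Theta$-invariant probability, under which $Q_{-a,0}(h_0)\le c\kappa^2b_0$ is integrable.

The set where the Birkhoff averages of this function fail to converge is invariant. It consequently has the same mass under all the laws above and under their limit, where its mass is zero. So $\sigma^2$ exists. The bounds follow from $a_k^{(2)}\le Q_{\ell_0(k),k}(h_k)\le c\kappa^2b_k$, where the first inequality comes from (3).

3. The orbit of $s$ has long run variance $\sigma^2(\theta^s\omega)$. Merging makes $\sigma^2$ invariant, hence constant. Every orbit started before $k-J$ visits $\mathcal S_{k-J}$. By stationarity, the orbits of this finite set have a common point before $k$ with probability tending to one as $J\to\infty$. ∎

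**Example 2.2.** For $s<t$, the Cauchy–Schwarz inequality and (2) give
$$e_{t-1,t}^2=\big(\mathbb E[\Lambda_{s,t}\,W_t(X_{t-1},X_t)^{1/2}]\big)^2\le\kappa\,c_{s,t}.\tag{4}$$
If $e_{t-1,t}^2\ge\kappa c$, every orbit started before $t$ therefore contains $t$. Orbits merge as soon as this event has positive probability. In a time homogeneous model, orbits need not merge, but $\sigma^2$ is trivially constant.

## 3. PARTICLE APPROXIMATION

Draw the $\xi_0^i$ independently from $p_0$, and put $A_0=N^{-1}\sum_iW_*(\xi_0^i)\delta_{\xi_0^i}$. At every time, $\mu_k^N=\sum_iw_k^i\delta_{\xi_k^i}$ is the measure $A_k$ normalized, with $w_k^i=1/N$ if $A_k=0$. Define
$$m_k^N=N\sum_i|w_k^i|^2\delta_{\xi_k^i},\qquad c_k^N=\langle m_k^N,1\rangle,\qquad\mathbb T^N=\{k:c_k^N\ge c\}.$$
Step $k$ begins with the choice of parents and their weights.

- If $k-1\in\mathbb T^N$, draw the $\hat\xi_k^i$ independently from $\mu_{k-1}^N$ and put $\hat w_k^i=1/N$.
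- Otherwise, put $\hat\xi_k^i=\xi_{k-1}^i$ and $\hat w_k^i=w_{k-1}^i$.

Then draw $\xi_k^i\sim P_k(\hat\xi_k^i,\cdot)$ independently, and set
$$A_k=\sum_i\hat w_k^i\,W_k(\hat\xi_k^i,\xi_k^i)\,\delta_{\xi_k^i},\qquad Z_n^N=\prod_{k=0}^n\langle A_k,1\rangle .$$
This is the algorithm of [1]. Let $\mathcal F_k$ be its history up to step $k$, and let $\ell^N(k)$ be the last point of $\mathbb T^N$ strictly before $k$, or $-1$ if there is none.

Given $\mathcal F_{k-1}$, the sampling error $\Delta_k(f)=\langle A_k,f\rangle-\langle\mu_{k-1}^N,R_kf\rangle$ is a sum of independent centered terms, bounded by $2\hat w_k^iK_k\|f\|$. Its conditional variance is $Q_k^N(f)/N$, where
$$Q_k^N(f)=\begin{cases}\langle m_{k-1}^N,R_k^\square f^2-(R_kf)^2\rangle,&k-1\notin\mathbb T^N,\\ \langle\mu_{k-1}^N,R_k^\square f^2\rangle-\langle\mu_{k-1}^N,R_kf\rangle^2,&k-1\in\mathbb T^N.\end{cases}$$
The resampling rule guarantees $\sum_i|\hat w_k^i|^2\le c/N$. Hence
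$$Q_k^N(f)\le c\,b_k\|f\|^2,\qquad N^2\,\mathbb E[\Delta_k(f)^4\mid\mathcal F_{k-1}]\le CK_k^4\|f\|^4.\tag{5}$$

The limiting model is included as the case $N=\infty$. Put $\mu_k^\infty=\mu_k$, $m_0=W_*^2p_0$ and
$$m_k=\hat m_{k-1}R_k^\square/\langle\mu_{k-1},R_k1\rangle^2,$$
where $\hat m_{k-1}=\mu_{k-1}$ if $\langle m_{k-1},1\rangle\ge c$, and $\hat m_{k-1}=m_{k-1}$ otherwise. Setting $m_k^\infty=m_k$ defines $c_k^\infty$, $\mathbb T^\infty$, $\ell^\infty$ and $Q_k^\infty$.

For bounded $\psi$, put $H_k=\langle m_k,|R_{k+1:n}\psi|^2\rangle/\langle\mu_k,R_{k+1:n}1\rangle^2$ and consider
$$H_0-\langle\mu_n,\psi\rangle^2+\sum_{k=1}^n\frac{Q_k^\infty(R_{k+1:n}\psi)}{\langle\mu_{k-1},R_{k:n}1\rangle^2}.\tag{6}$$
The $k$th summand is $H_k-\langle\mu_n,\psi\rangle^2$ if $k-1\in\mathbb T^\infty$, and $H_k-H_{k-1}$ otherwise. Comparison with (1) shows that (6) equals $V_n$ for $\psi=1$, and $v_n(\phi)$ for $\psi=\phi-\langle\mu_n,\phi\rangle$.

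The first estimate uses the classical telescoping decomposition [8].

**Lemma 3.1.** *For $\|\phi\|\le1$, $0\le r\le t$, and any particle configuration at time $r$,*
$$\mathbb E[\langle\mu_t^N-\pi_t,\phi\rangle^2\mid\mathcal F_r]^{1/2}\le C(B_tN^{-1/2}+\rho^{t-r}).$$
*Moreover, $\mathbb E[\langle\mu_t^N-\mu_t,\phi\rangle^2]^{1/2}\le CN^{-1/2}(B_t+\rho^t\sqrt{c_0^\infty})$.*

*Proof.* For $1\le k\le t$, let $a=\langle\Phi_{k-1,t}(\mu_{k-1}^N),\phi\rangle$ and $f=R_{k+1:t}(\phi-a)$. Put
$$T_{k,t}=\langle\Phi_{k,t}(\mu_k^N),\phi\rangle-a=\frac{\langle\mu_k^N,f\rangle}{\langle\mu_k^N,R_{k+1:t}1\rangle}.\tag{7}$$
One has $\|f\|\le C\rho^{t-k}$ and $\langle\mu_{k-1}^N,R_kf\rangle=0$. Therefore, even if $A_k=0$,
$$\langle\mu_{k-1}^N,R_k1\rangle\,\langle\mu_k^N,f\rangle=\Delta_k(f)-\Delta_k(1)\langle\mu_k^N,f\rangle .$$
By (2) and (5), $\mathbb E[T_{k,t}^2\mid\mathcal F_{k-1}]\le C\rho^{2(t-k)}b_k/N$. The same argument bounds $T_{0,t}=\langle\Phi_{0,t}(\mu_0^N)-\mu_t,\phi\rangle$, with $c_0^\infty$ in place of $b_0$. Sum over $r<k\le t$ for the first claim, and over $0\le k\le t$ for the second. ∎

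The following notion allows for occasional bad environments. An array $Y_{N,t}$ is *negligible*, written $Y_{N,t}\approx0$, if for every $\delta>0$ there are an integer $n_0$ and a set $G$ with $\mathbf P(G)>1-\delta$ such that
$$\mathbb P(|Y_{N,t}|>\delta)\le\delta\qquad\text{whenever }N,t\ge n_0\text{ and }\theta^t\omega\in G .$$
The value $N=\infty$ is included where it makes sense. An event is *rare* if its indicator is negligible.

Negligibility is preserved by finite sums, fixed time shifts, and multiplication by finite stationary sequences. The usual continuous mapping rules hold around stationary limits. Two consequences will be used as $n,N\to\infty$.

- If $Y_{N,t}$ is negligible and bounded, then $\mathbb E|Y_{N,n}|\to0$ in $\mathbf P$-probability.
- If it is negligible and dominated by an integrable stationary sequence $y_t$, then $n^{-1}\sum_{t=1}^n\mathbb E|Y_{N,t}|\to0$ almost surely. Indeed, $\mathbb E|Y_{N,t}|\le\delta+\delta y_t+y_t1(\theta^t\omega\notin G)$ for $N,t\ge n_0$, and the ergodic theorem applies.

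**Lemma 3.2.** *Fix $a\ge1$, put $s=t-a$, and let $f_t$ be a stationary sequence of bounded functions.*

1. *On the event $\{\ell^N(t)=s\}$,*
$$\langle m_t^N,f_t\rangle\approx\langle\pi_s,R^\square_{s+1:t}f_t\rangle,\qquad Q_t^N(f_t)\approx Q_{s,t}(f_t),\qquad\sqrt N\max_iw_t^i\approx0 .$$
2. *The event $\{e_{s,t}^2>\kappa c,\ \mathbb T^N\cap(s,t]=\emptyset\}$ is rare.*

*Proof.* After the decision at time $s$, let the particles run until $t$ without resampling. This free run can be coupled to agree with the algorithm until its next resampling. Denote its initial weights by $\hat w^i$, its endpoints by $\zeta^i$, and its products of weight functions by $\Lambda^i$.

Given $\mathcal F_s$, the paths are independent and $\Lambda^i\le K_{s+1}\cdots K_t$. Chebyshev's inequality, Lemma 3.1 and (2) give
$$\sum_i\hat w^i\Lambda^i\approx1,\qquad\sum_i\hat w^i|\Lambda^i|^{3/2}\approx e_{s,t},\qquad\Big(\frac1N\sum_i\Lambda^i-\kappa\Big)_+\approx0.\tag{8}$$
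On $\{s\in\mathbb T^N\}$, they also give $N^{-1}\sum_i|\Lambda^i|^2f_t(\zeta^i)\approx\langle\pi_s,R^\square_{s+1:t}f_t\rangle$.

If no resampling occurs strictly between $s$ and $t$, and the first sum in (8) is positive, then $w_t^i=\hat w^i\Lambda^i/\sum_j\hat w^j\Lambda^j$. This proves the first and third claims of part 1. The second follows from the first at time $t-1$ when $a\ge2$, and from Lemma 3.1 when $a=1$.

For part 2, the Cauchy–Schwarz inequality gives
$$\Big(\frac{\sum_i\hat w^i|\Lambda^i|^{3/2}}{\sum_i\hat w^i\Lambda^i}\Big)^2=\Big(\sum_iw_t^i|\Lambda^i|^{1/2}\Big)^2\le c_t^N\,\frac1N\sum_i\Lambda^i.\tag{9}$$
On the event in question, $c_t^N<c$. By (8), the strictly positive stationary quantity $e_{s,t}^2-\kappa c$ is then bounded by a negligible one, so the event is rare.

For $N=\infty$, the averages become expectations along one weighted path. The same argument applies, with only the error $\mu_s-\pi_s$ remaining. ∎

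Let $G_L=\{e_{-L,0}^2>\kappa c\}$. By Proposition 2.1, $\mathbf P(G_L)\to1$.

**Lemma 3.3.** *Fix $L,J\ge1$. Outside a rare event, $\theta^t\omega\in G_L$ implies that, for some $s\in(t-L,t]$, the set $\mathbb T^N$ coincides with the orbit of $s$ on $[s,t+J]$. If orbits merge, then $\{\ell^N(t)\ne\ell(t)\}$ is rare.*

*Proof.* Lemma 3.2(2) provides a resampling time $s\in(t-L,t]$. Suppose that the schedule first leaves the orbit of $s$ at $t'\le t+J$, and put $s'=\ell^N(t')$. Then exactly one of $c_{t'}^N$ and $c_{s',t'}$ is at least $c$. For each of the finitely many possible pairs $(s',t')$, this is rare by Lemma 3.2(1) and (A4).

For the last claim, apply the first at time $t-J$. It gives $\ell^N(t)=\ell_s(t)$ for some $s\le t-J$. By Proposition 2.1(3), all these values equal $\ell(t)$ outside a set of environments whose probability tends to zero as $J\to\infty$. Take $L$ and $J$ large. ∎

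Put $\Sigma_n^N=n^{-1}\sum_{k=1}^nQ_k^N(h_k)$.

**Proposition 3.4.** *If $\sigma^2$ is almost surely constant, then for almost every $\omega$, $\mathbb E|\Sigma_n^N-\sigma^2|\to0$ as $n,N\to\infty$ in any manner, and $V_n/n\to\sigma^2$.*

*Proof.* Fix $\delta>0$ and choose $L$ with $\mathbf P(G_L)>1-\delta$. All orbits have long run variance $\sigma^2$. Hence there are $J$ and $G\subset G_L$, with $\mathbf P(G)>1-2\delta$, such that on $G$
$$\max_{-L<s\le0}\Big|\frac1J\sum_{k=1}^JQ_{\ell_s(k),k}(h_k)-\sigma^2\Big|\le\delta .$$
Put $Y_t=J^{-1}\sum_{k=t+1}^{t+J}Q_k^N(h_k)$. By Lemmas 3.2 and 3.3, the event $\{\theta^t\omega\in G,\ |Y_t-\sigma^2|>2\delta\}$ is rare.

By (5), $|Y_t-\sigma^2|$ is at most the average of $c\kappa^2b_k+\sigma^2$ over the window. For any $M>0$, Jensen's inequality and the ergodic theorem therefore yield
$$\limsup_{n,N\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E|Y_t-\sigma^2|\le2\delta+2\delta M+\mathbf E(c\kappa^2b_0+\sigma^2-M)_+ .$$
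The difference between $n^{-1}\sum_tY_t$ and $\Sigma_n^N$ tends to zero, since $b_n=o(n)$. Let $\delta\to0$ and then $M\to\infty$.

The argument includes $N=\infty$. For $\psi=1$, the $k$th summand of (6) differs from $Q_k^\infty(h_k)$ by at most $Cb_k(\rho^k+\rho^{n-k})$. These errors sum to $o(n)$, so $V_n/n\to\sigma^2$. ∎

## 4. CENTRAL LIMIT THEOREMS

**Theorem 4.1.** *Assume (A1)–(A4).*

*(a) If $\sigma^2$ is almost surely constant, then for almost every $\omega$, as $n\to\infty$ with $n=O(N)$,*
$$\sqrt{\frac N{V_n}}\,\Big[\log\frac{Z_n^N}{Z_n}+\frac{V_n}{2N}\Big]\Longrightarrow\mathcal N(0,1).$$

*(b) If orbits merge, then for every bounded measurable $\phi$ and every real $z$, as $n,N\to\infty$ in any manner,*
$$\mathbb E\exp\big(iz\sqrt N\langle\mu_n^N-\mu_n,\phi\rangle\big)-\exp\big(-\tfrac12z^2v_n(\phi)\big)\longrightarrow0$$
*in $\mathbf P$-probability. If also $n=O(N)$, the two errors are asymptotically independent: their joint characteristic function differs from the product of the two Gaussian ones by a term that tends to zero in $\mathbf P$-probability.*

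For $n=o(N)$, part (a) gives $\sqrt{N/V_n}\,(Z_n^N/Z_n-1)\Rightarrow\mathcal N(0,1)$, which is the form in [1]. For $n/N\to\alpha\in(0,\infty)$, it gives $\log(Z_n^N/Z_n)\Rightarrow\mathcal N(-\alpha\sigma^2/2,\alpha\sigma^2)$.

Arbitrary horizons for the normalizing constant require two more assumptions.

**(B1)** $P_k(x,\cdot)\le\kappa P_k(x',\cdot)$, $W_k(x,x')=g_k(x')$, $\Gamma_k=\sup g_k/\inf g_k<\infty$, and $\inf W_*>0$.

Given a constant $K$, call $t$ a *renewal time* if $e_{t-1,t}^2\ge2\kappa c$, $\Gamma_t\le K$ and $B_t\le K$. Consecutive renewal times $t<t'$ define a cycle $[t,t')$. Let $|I(k)|$ be the length of the cycle containing $k$, or $\infty$ if there is none.

**(B2)** For some $K$, $\mathbf E[\Gamma_0^6\,|I(0)|]<\infty$.

**Theorem 4.2.** *Assume (A1)–(A4), (B1) and (B2). Then orbits merge and, for almost every $\omega$, as $n,N\to\infty$ in any manner,*
$$\sqrt{\frac N{V_n}}\,\big[\log Z_n^N-\mathbb E\log Z_n^N\big]\Longrightarrow\mathcal N(0,1),$$
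$$\mathbb E\log\frac{Z_n^N}{Z_n}=-(1+o(1))\frac{V_n}{2N}+o\big(\sqrt{n/N}\big).$$

Both proofs use the following expansion. Put
$$D_k=\frac{\sqrt N\,\Delta_k(h_k)}{\langle\mu_{k-1}^N,h_{k-1}\rangle},\qquad F_k=N\Big[\frac{D_k}{\sqrt N}-\log\Big(1+\frac{D_k}{\sqrt N}\Big)\Big].$$
The $D_k$ are martingale differences. Since $R_kh_k=h_{k-1}$,
$$Z_n^N\langle\mu_n^N,h_n\rangle=\langle A_0,h_0\rangle\prod_{k=1}^n\Big(1+\frac{D_k}{\sqrt N}\Big),\qquad Z_n\langle\mu_n,h_n\rangle=\langle\gamma_0,h_0\rangle .$$
Consequently,
$$\sqrt{\frac Nn}\log\frac{Z_n^N}{Z_n}=\frac1{\sqrt n}\sum_{k=1}^nD_k-\frac1{\sqrt{nN}}\sum_{k=1}^nF_k+r_n^N,\tag{10}$$
where
$$r_n^N=\sqrt{\frac Nn}\Big[\log\frac{\langle A_0,h_0\rangle}{\langle\gamma_0,h_0\rangle}-\log\frac{\langle\mu_n^N,h_n\rangle}{\langle\mu_n,h_n\rangle}\Big].$$
By Lemma 3.1 and $B_n=o(\sqrt n)$, one has $r_n^N\to0$ in probability for almost every $\omega$. Under (B1), the arguments of these logarithms are bounded below, so the convergence holds in $L^1(\mathbb P)$.

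**Lemma 4.3.** *The following holds for almost every $\omega$. If $\Sigma_n^N$ converges in probability to a constant $\bar\sigma^2$ along a sequence $n,N\to\infty$, then $n^{-1/2}\sum_{k=1}^nD_k\Rightarrow\mathcal N(0,\bar\sigma^2)$. If also $n=O(N)$, then*
$$\sqrt{\frac Nn}\Big[\log\frac{Z_n^N}{Z_n}+\frac{n\bar\sigma^2}{2N}\Big]-\frac1{\sqrt n}\sum_{k=1}^nD_k\longrightarrow0\quad\text{in probability.}$$

*Proof.* By Lemma 3.1, $\mathbb E[D_k^2\mid\mathcal F_{k-1}]-Q_k^N(h_k)$ is negligible. It is dominated by $Cb_k$, so
$$\frac1n\sum_{k=1}^n\mathbb E[D_k^2\mid\mathcal F_{k-1}]-\Sigma_n^N\longrightarrow0\quad\text{in }L^1(\mathbb P).\tag{11}$$
For any $M,K>0$, (5) gives
$$\frac1n\sum_{k=1}^n\mathbb E[D_k^2\,1(|D_k|>M)]\le\frac{CK^4}{M^2}+\frac Cn\sum_{k=1}^nb_k1(K_k>K).\tag{12}$$
The right side vanishes as $n$, then $M$, then $K$ tend to infinity. This implies the Lindeberg condition. Together with convergence of the predictable variance to a constant, it gives the martingale CLT [9, Corollary 3.1].

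Truncating at $M$ and using (11) and (12) also gives $n^{-1}\sum D_k^2\to\bar\sigma^2$ and $\max_k|D_k|/\sqrt n\to0$ in probability. If $n=O(N)$, Taylor's formula yields $n^{-1}\sum F_k\to\bar\sigma^2/2$ in probability. Substitute this in (10). ∎

*Proof of Theorem 4.1.* Part (a) follows from Proposition 3.4 and Lemma 4.3.

For (b), take $\|\phi\|\le1$, write $\langle\mu_n^N-\mu_n,\phi\rangle=\sum_{k=0}^nT_{k,n}$, and fix $J$. By the proof of Lemma 3.1, the terms with $k\le n-J$, multiplied by $\sqrt N$, have total $L^2(\mathbb P)$ norm at most
$$\epsilon_{n,J}=C\big(\rho^JB_{n-J}+\rho^n\sqrt{c_0^\infty}\big).$$

Now let $n-k<J$ be fixed, and put $f_{k,n}=R_{k+1:n}(\phi-\langle\pi_n,\phi\rangle)$. Outside the rare event $\{A_k=0\}$, formula (7) reads
$$T_{k,n}=\frac{\Delta_k(f_{k,n})+(\langle\pi_n,\phi\rangle-a)\,\Delta_k(R_{k+1:n}1)}{\langle A_k,R_{k+1:n}1\rangle}.$$
The denominator is $\approx1$, and $a\approx\langle\pi_n,\phi\rangle$. By (5), $\sqrt NT_{k,n}\approx\sqrt N\Delta_k(f_{k,n})$.

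Lemmas 3.2 and 3.3 give $Q_k^N(f_{k,n})\approx Q_{\ell(k),k}(f_{k,n})$ and $\sqrt N\max_i\hat w_k^i\approx0$. The conditionally independent summands of $\sqrt N\Delta_k(f_{k,n})$ thus have a negligible common bound. Expanding their characteristic functions gives
$$\mathbb E\big[e^{iz\sqrt N\Delta_k(f_{k,n})}\mid\mathcal F_{k-1}\big]\approx\exp\big(-\tfrac12z^2Q_{\ell(k),k}(f_{k,n})\big).$$
The right side depends only on $\omega$. Put $v_{n,J}=\sum_{n-J<k\le n}Q_{\ell(k),k}(f_{k,n})$. Conditioning $J$ times shows that, for $\mathcal F_{n-J}$-measurable $Y$ with $|Y|\le1$,
$$\mathbb E\big[Ye^{iz\sqrt N\sum_{k>n-J}T_{k,n}}\big]-\mathbb E[Y]\,e^{-z^2v_{n,J}/2}\longrightarrow0$$
in $\mathbf P$-probability.

The same lemmas, with $N=\infty$, show that the last $J$ summands of (6) for $v_n(\phi)$ have sum $\approx v_{n,J}$. The remaining terms total at most $C\epsilon_{n,J}^2$. Since $B_t$ is stationary, $\epsilon_{n,J}$ vanishes in $\mathbf P$-probability as $n\to\infty$ and then $J\to\infty$.

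Taking $Y=1$ proves the first claim. For asymptotic independence, take $Y=\exp(iy\,n^{-1/2}\sum_{k\le n-J}D_k)$ and apply Lemma 4.3. The $J$ omitted terms $D_k/\sqrt n$ tend to zero in probability. ∎

*Proof of Theorem 4.2.* Orbits merge by (B2) and Example 2.2. Proposition 3.4 and Lemma 4.3 give $n^{-1/2}\sum D_k\Rightarrow\mathcal N(0,\sigma^2)$. By (10), the CLT follows once it is shown that
$$\operatorname{Var}\Big(\sum_{k=1}^nF_k\Big)=O(n\log N).\tag{13}$$
In this proof, constants may depend on $K$, and $N$ is large.

*Step 1: coupling at a renewal time.* The configurations $(\xi_k^i,w_k^i)_{i\le N}$ form a Markov chain. Choose an integer $d=O(\log N)$ with $\rho^{d-1}\le N^{-1/2}$. Let $t\ge d$ be a renewal time, and start from any configuration at time $t-d$.

Since $B_{t-1}\le B_t/\rho$, Lemma 3.1 gives
$$\mathbb E\langle\mu_k^N-\pi_k,\phi\rangle^2\le C\|\phi\|^2/N,\qquad k=t-1,\ t.\tag{14}$$
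Also $g_t\le\Gamma_t\le K$. For $s=t-1$, the three errors in (8) are therefore $O(N^{-1/2})$ in $L^2$. By (9) and $e_{t-1,t}^2\ge2\kappa c$, resampling occurs at $t$ with probability at least $1-C/N$.

Let $\eta=\pi_tP_{t+1}$, and let $p(x,\cdot)\le\kappa$ be the density of $P_{t+1}(x,\cdot)$ with respect to $\eta$. Then $\mu_t^NP_{t+1}$ has density $f(x')=\langle\mu_t^N,p(\cdot,x')\rangle$. By (14) and Fubini's theorem, $\mathbb E\int(f-1)^2d\eta\le C/N$. So there is a constant $C_1$ such that, with probability at least $1/2$,
$$t\in\mathbb T^N\quad\text{and}\quad\int(f-1)^2d\eta\le C_1/N .$$
On this event, the next positions have conditional law $(f\eta)^{\otimes N}$, and they determine the next weights.

Run two independent copies up to time $t$, from any two configurations at $t-d$. With probability at least $1/4$ both satisfy this event, with densities $f$ and $f'$. Since $(\sqrt f-1)^2\le(f-1)^2$, one then has $\int\sqrt{ff'}\,d\eta\ge1-2C_1/N$.

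Hellinger affinity is multiplicative over products, and the overlap of two laws is at least half their squared affinity. The two configurations at $t+1$ can therefore be made equal with probability at least
$$\tfrac18(1-2C_1/N)^{2N}\ge\varepsilon>0,$$
where $\varepsilon$ does not depend on $N$, $t$ or $\omega$. The transition from $t-d$ to $t+1$ thus has Dobrushin coefficient at most $1-\varepsilon$.

*Step 2: covariances.* Since $1+D_k/\sqrt N\ge1/(\kappa^2\Gamma_k)$,
$$0\le F_k\le C(1+\log\Gamma_k)D_k^2.\tag{15}$$
With (5) and $K_k\le\Gamma_k$, this gives $(\mathbb EF_k^2)^{1/2}\le C\Gamma_k^3$.

The variable $F_k$ is a function of the configurations at $k-1$ and $k$. For $j<k$, Ibragimov's covariance inequality [9, Appendix III] gives
$$|\operatorname{Cov}(F_j,F_k)|\le2\big(\beta\,\mathbb EF_j^2\,\mathbb EF_k^2\big)^{1/2},$$
where $\beta$ is the Dobrushin coefficient of the transition from $j$ to $k-1$.

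Number the cycles consecutively as $I_a$. If $j\in I_a$ and $k\in I_{a'}$ with $a'>a$, then $[j,k-2]$ contains at least $a'-a-2$ renewal times. Taking every $(d+1)$th one gives at least $(a'-a)/(d+1)-2$ nonoverlapping transitions of the type in Step 1, all between $j$ and $k-1$.

Put $\lambda=(1-\varepsilon)^{1/(2d+2)}$ and $x_a=\sum_{k\in I_a\cap[1,n]}\Gamma_k^3$. Then
$$\operatorname{Var}\Big(\sum_{k=1}^nF_k\Big)\le C\sum_{a,a'}\lambda^{|a-a'|}x_ax_{a'}\le C\log N\sum_ax_a^2\le C\log N\sum_{k=1}^n\Gamma_k^6\,|I(k)| .$$
The ergodic theorem and (B2) give (13).

*Step 3: the mean.* For $N\ge4M^2$, Taylor's formula on $\{|D_k|\le M\}$, together with (5) and (15) on its complement, gives
$$\mathbb E|F_k-\tfrac12D_k^2|\le M^3/\sqrt N+C\Gamma_k^5/M^2 .$$
By (11) and Proposition 3.4, $n^{-1}\sum\mathbb ED_k^2\to\sigma^2$. Letting $M\to\infty$ after $n$ and $N$ gives $n^{-1}\sum\mathbb EF_k\to\sigma^2/2$. Take expectations in (10). ∎

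**Example 4.4 (Gaussian noise, every threshold).** Let $P_k=P$ with $P(x,\cdot)\le\kappa P(x',\cdot)$, and put $\nu=P(x_0,\cdot)$. Let $H$ be a bounded real function whose law under $\nu$ has no atoms. Before scaling, take
$$g_k(x)=\exp\big(-\tfrac12(y_k-H(x))^2\big),\qquad W_*=g_0,\qquad y_k=S_k+\epsilon_k .$$
Here $S$ is bounded, stationary and ergodic, and $\epsilon$ is an independent sequence of i.i.d. standard Gaussian variables. This includes correctly specified stationary data. *Then both theorems apply for every $c\ge1$.*

Indeed, the environment $(S,\epsilon)$ is ergodic, and $\sqrt{b_k}\le\Gamma_k\le Ce^{C|\epsilon_k|}$. This gives (A1), (A2) and (B1). Moreover,
$$e_{t-1,t}\ge\kappa^{-5/2}\,\langle\nu,g_t^{3/2}\rangle/\langle\nu,g_t\rangle^{3/2}\longrightarrow\infty\quad\text{as }y_t\to+\infty .$$
The limit follows from Hölder's inequality, because the law proportional to $g_t\nu$ concentrates on the sets $\{H>\operatorname{ess\,sup}H-\delta\}$, whose $\nu$-measure is arbitrarily small. If (A3) failed, the scaled weights would be at most $\kappa^2$ almost everywhere, and $e_{t-1,t}$ would be bounded. So (A3) holds.

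Given $S$ and the earlier noise, $c_{s,t}$ is a real analytic function of $y_t$. It is unbounded by (4), so its level sets are countable. This proves (A4) for every $c$.

For (B2), choose $a$ so that $\epsilon_t\in[a,a+1]$ forces $e_{t-1,t}^2\ge2\kappa c$, and let $p$ be the probability of this interval. Put $\tilde B_t=\sum_{k\le t}\rho^{t-k}e^{C|\epsilon_k|}$. Call $t$ a success if $\epsilon_t\in[a,a+1]$ and $\tilde B_{t-1}\le K'$. For $K$ large in terms of $a$ and $K'$, every success is a renewal time.

Let $\beta=\mathbf Ee^{C|\epsilon_0|}$, $M=2\beta/p$ and $\max(\rho,1-p/2)<\lambda<1$. For $K'$ large,
$$\mathbf E[(\tilde B_t+M)1(\text{no success at }t)\mid\tilde B_{t-1}=x]\le\rho x+\beta+M-pM1(x\le K')\le\lambda(x+M).$$
By iteration, $|I(0)|$ has an exponential tail. Since $\Gamma_0$ has all moments, (B2) follows.

**Example 4.5 (failure of the variance formula).** Let $E=[0,1]$, let $p_0$ and $P_k(x,\cdot)$ be uniform, and take $W_*=1$ and $W_k(x,x')=\beta_k1(x'\le1/\beta_k)$. The sequence $\beta_k$ consists of independent blocks
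$$(U,U,U,3,U,U,U,4),\qquad U>0,\quad U^2\text{ uniform on }[4,5].$$
A uniform shift modulo $8$ makes it stationary and ergodic. Condition on the event, of probability $1/8$, that a block occupies the times $1,\dots,8$.

Fix any $c\in(4,5)$. Here $h_k=1$ and $c_{s,t}=\beta_{s+1}\cdots\beta_t$, and (A1)–(A4) hold. *There are constants $\sigma_0^2>\sigma_1^2$ such that $V_n/n\to\sigma_0^2$ and, as $n\to\infty$,*
$$\sqrt{\frac Nn}\Big[\log\frac{Z_n^N}{Z_n}+\frac{n\bar\sigma^2}{2N}\Big]\Longrightarrow\mathcal N(0,\bar\sigma^2),\qquad\bar\sigma^2=\begin{cases}\sigma_0^2,&n\ll\sqrt N,\\ \frac12(\sigma_0^2+\sigma_1^2),&\sqrt N\ll n=O(N).\end{cases}$$
*The convergence is that of the conditional laws given $\omega$, in $\mathbf P$-probability.*

To prove this, realize the algorithm with an independent array of uniforms for each possible last resampling time $s$, treating time $0$ as such a time. In the run from $s$, the number of nonzero weights at $t$ is binomial with parameters $N$ and $1/c_{s,t}$. The criterion $c_t^N$ is $N$ divided by this number.

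Call a decision a *test* if $c_{s,t}=U^2$. All other products encountered are at most $4$ or at least $6$. By Hoeffding's inequality, outside an event of probability $O(ne^{-\delta N})$, these other decisions follow the ideal rule and the weights never all vanish. They may therefore be forced to follow that rule.

A block is entered with a resampling at relative time $0$ or $1$, called its *phase*. It contains two tests, and the resampling times are as follows.

| Resample at the two tests? | Phase 0 | Phase 1 |
|---|---|---|
| yes, yes | 0, 2, 4, 6, 8 | 1, 3, 5, 7, 9 |
| no, no | 0, 3, 5, 8 | 1, 4, 7, 9 |
| yes, no | 0, 2, 4, 7, 9 | 1, 3, 5, 8 |
| no, yes | 0, 3, 5, 7, 9 | 1, 4, 6, 8 |

The phase changes exactly when the two answers differ. Under the ideal rule they agree, so the phase never changes.

A gap from $s$ to $t$ contributes $\sum_{s<k\le t}Q_{s,k}(1)=c_{s,t}-1$ to the variance. Let $U'$ be the parameter of the next block. The ideal contribution of a block is then given by the following table.

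| | Phase 0 | Phase 1 |
|---|---|---|
| $U^2\ge c$ | $2U^2+7U-4$ | $2U^2+3U+4U'-4$ |
| $U^2<c$ | $U^3+4U^2+3U-3$ | $U^3+3U^2+4U'-3$ |

Let $8\sigma_j^2$ be its mean in phase $j$. Then $V_n/n\to\sigma_0^2$, and
$$\sigma_0^2-\sigma_1^2=\tfrac18\,\mathbf E[(U^2-U)1(U^2<c)]>0 .$$

In the particle system, given the environment and the earlier answers, each test says yes with probability $q_N(U)=\mathbb P(\mathrm{Bin}(N,U^{-2})\le N/c)$. Its probability of disagreeing with the ideal rule is at most $e^{-\delta N(U^2-c)^2}$, which averages to $O(N^{-1/2})$. For $n\ll\sqrt N$, the phase thus remains $0$ with probability tending to one.

On the other hand, the Berry–Esseen theorem keeps $q_N(U)$ away from $0$ and $1$ when $|U^2-c|\le N^{-1/2}$. Under the joint law of the environment and the particles, phase changes are therefore independent across blocks, with probability
$$p_N=\mathbf E[2q_N(U)(1-q_N(U))]\in[\delta'N^{-1/2},\,1/2]$$
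for some $\delta'>0$. The phases have correlation $(1-2p_N)^j$ at lag $j$. For $n\gg\sqrt N$, each phase consequently occupies a proportion of the blocks tending to $1/2$ in probability.

The expected proportion of blocks with a wrong answer tends to zero. The phase of a block is independent of its pair $(U,U')$. Hence the ideal contributions, minus their means for the current phase, are bounded, centered, and uncorrelated at lags of at least two. Their average tends to zero.

Since gaps are at most $3$, Lemma 3.2(1) now gives $\Sigma_n^N\to\bar\sigma^2$ in joint probability, in both regimes. Every subsequence has a further subsequence along which this convergence holds in $\mathbb P$-probability for almost every $\omega$. Lemma 4.3 completes the proof.

The condition on $\sigma^2$ in Theorem 4.1(a) therefore cannot be omitted, even if the threshold is drawn once from a continuous distribution. For $n\gg N$, one question is left open: Theorem 4.2 identifies its centering only to first order, so it does not say how far the explicit centering $-V_n/(2N)$ remains valid.
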